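# Necessary and Sufficient Conditions for Shared Word Detection without Separability or Full Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

In a separable topic model, the novel words can be detected exactly when the prior is simplicial, and no rank condition is needed. We extend this characterization to models in which no topic need have a novel word. We assume only that, for each set of $d$ topics, the words confined to that set have rank $d$. All other words are arbitrary. If there are at least $2d$ topics, we prove that the words shared by at most $d$ topics can be consistently detected if and only if the prior is $d$-neighborly. Under this condition alone, we recover those words, their topic proportions and the number of topics from word co-occurrences. The time and sample complexities are polynomial for each fixed $d$. In particular, a co-occurrence matrix of rank five can determine arbitrarily many topics, none of which has a novel word. The main tool is a stable uniqueness theorem for neighborly polytopes.

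## 1 Introduction

A topic model generates $M$ documents over a vocabulary of $W$ words. For each document, a vector $\theta$ of $K$ topic proportions is drawn from an unknown prior. Then $N\ge2$ words are drawn independently from $\beta\theta$, where $\beta$ is a column-stochastic $W\times K$ topic matrix. Write
$$a=\mathbb E\theta,\qquad R=\mathbb E\theta\theta^\top,\qquad R'=\operatorname{diag}(a)^{-1}R\operatorname{diag}(a)^{-1},\qquad p=\beta a .$$
We take $a$ and $p$ to be strictly positive. The *topic proportions of word $w$* form the probability vector $b_w$ with entries $b_{wk}=\beta_{wk}a_k/p_w$.

A word is *novel* if it occurs in a single topic, and $\beta$ is *separable* if every topic has a novel word [3, 4]. Ding, Ishwar, Rohban and Saligrama [1, 2] showed that the novel words of separable models are detectable exactly when $R'$ is *simplicial*, meaning that no row lies in the convex hull of the others. This allows $K$ to be far larger than the rank of $R'$. The underlying reason is that the topics are the vertices of a polytope and the novel words sit at those vertices.

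We study models in which the vertices are not observed. Call a word *$d$-novel* if it occurs in at most $d$ topics.

**Condition 1** (*$d$-separability*). For every set $S$ of $d$ topics, the rows of $\beta$ that vanish outside $S$ have rank $d$.

The case $d=1$ is separability. For $d\ge2$ the condition is weaker and can hold without any novel words. For example, it holds with $d=3$ if each pair of topics is the support of some word, whatever the weights. Like separability, it places no restriction on the remaining words, so these may imitate the structure of a different model.

**Example** (*Condition 1 alone does not give uniqueness*). Let $\Delta$ be an equilateral triangle with vertices $g_1,g_2,g_3$ and center $0$. Let $x_1,\dots,x_{12}$ be the vertices and edge midpoints of the hexagon $\Delta\cap(-\Delta)$. Let $b_w$ be the barycentric coordinates of $x_w$ in $\Delta$. Put $\beta_{wk}=b_{wk}/4$ and $\theta_k=(1+\langle\xi,g_k\rangle)/3$, with $\xi$ uniform on a small disc centered at $0$. Then $(\beta\theta)_w=(1+\langle\xi,x_w\rangle)/12$.

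Using $-\Delta$ instead gives the same prior and the same distribution of documents. Both models are 2-separable, but each midpoint is 2-novel in only one of them.

Table 1 summarizes the closest earlier results. The guarantees without separability in [5–9] need full rank. Among them, Lin et al. [9] use data points that mix pairs of sources, subject to conditions on the weights. Ge and Zou [6] allow far fewer sets $S$ than we do, but require the remaining words to be in general position. Uniqueness theorems for overcomplete dictionaries [10, 11] allow low rank, but require every data point to be sparse. The overcomplete topic models of [12] rely on topics that persist across consecutive words.

**Table 1.** Related work.

| Reference | Condition on $\beta$ | Condition on $R'$ | Polynomial-time algorithm given? |
|---|---|---|---|
| [1, 2, 3] | Separable | Simplicial (for detection) | Yes |
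| [5] | Expanding support, generic weights | Full rank | Under further conditions |
| [6] | Filled faces, other words in general position | Full rank | Yes |
| [7, 8, 9] | Sufficiently scattered weights | Full rank | No |
| [10, 11] | All words $d$-sparse, all supports populated | Any $2d$ rows independent | Exhaustive search |
| This paper | $d$-separable, $K\ge2d$ | $d$-neighborly (also necessary) | Yes, for fixed $d$ |

Two questions remain once both separability and full rank are dropped:

(a) For which priors can the $d$-novel words be detected?

(b) Can this be done with polynomial time and sample size for all of those priors?

We answer both for $K\ge2d$. The example shows that this bound cannot be lowered for $d=2$. Section 2 states the characterization, Section 3 proves the uniqueness theorem behind it, and Section 4 gives the algorithm. Since $d=1$ is the case treated in [1, 2], we fix $d\ge2$ and assume $K\ge2d$ from now on.

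## 2 Neighborly Condition

**Definition 1.** A list of points is *$(d,\gamma)$-neighborly* if the convex hull of any $d$ or fewer of them is at Euclidean distance at least $\gamma$ from the convex hull of the rest. It is *$d$-neighborly* if this holds for some $\gamma>0$.

**Condition 2** (*Neighborly condition*). The rows of $R'$ are $d$-neighborly.

This is the classical notion of a neighborly polytope [13]. Let $g_1,\dots,g_K$ be $(d,\gamma)$-neighborly and let $\sum_kc_k=0$. Splitting $c$ into its positive and negative parts gives
$$\Big\|\sum_kc_kg_k\Big\|\ge\frac\gamma2\|c\|_1\quad\text{if $c$ or $-c$ has at most $d$ negative entries.}\tag{1}$$
This covers every $c$ with at most $2d+1$ nonzero entries. Hence each point is at distance at least $\gamma$ from the affine hull of any $2d$ or fewer others. Likewise, the affine hull of any $d$ points is at distance at least $\gamma$ from the convex hull of the rest.

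Donoho and Tanner [14] showed that neighborliness characterizes the recovery of sparse nonnegative coefficients when the points $g_k$ are known. Here neither the points nor their number is known.

**Lemma 1** (*The neighborly condition is necessary*). Fix a prior. If some estimator consistently finds the set of $d$-novel words for every $d$-separable $\beta$, then Condition 2 holds.

*Proof.* We adapt the row exchange of [1]. If Condition 2 fails, there is a nonzero $c$ with $\sum_kc_k=0$, at most $d$ negative entries, and $c^\top R'=0$. Then
$$0=c^\top R'c=\mathbb E\Big(\sum_kc_k\theta_k/a_k\Big)^2 .$$
Choose a $d$-set $S$ that contains the negative entries of $c$ and omits a positive one. For small $\lambda,\kappa>0$, define the row vectors
$$u=\kappa\,\mathbf 1_S^\top\operatorname{diag}(a)^{-1},\qquad v=\kappa\,(\mathbf 1_S+\lambda c)^\top\operatorname{diag}(a)^{-1}.$$
They are nonnegative, and $u\theta=v\theta$ almost surely. The vector $u$ has $d$ nonzero entries and $v$ has more.

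Take any $d$-separable topic matrix $\beta_0$. Stacking $u$, $v$ and $\beta_0(I-\operatorname{diag}(u+v))$ gives a $d$-separable topic matrix. Exchanging its first two rows changes the set of $d$-novel words but leaves the distribution of the corpus unchanged. ∎

Our main result is the converse.

**Theorem 2** (*The neighborly condition is sufficient*). There is an estimator that knows only $d$, uses only empirical word co-occurrences, and runs in polynomial time for fixed $d$, with the following property. Under Conditions 1 and 2, with probability tending to one as $M\to\infty$, it returns $K$, the set of $d$-novel words, and the topics of each such word, up to relabeling. It also estimates $b_w$ consistently for each such word.

This follows from the finite-sample bound of Theorem 6 in Section 4. We first relate the two conditions to more familiar ones.

**Proposition 3.**

(i) Every separable matrix is $d$-separable.

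(ii) If $K\ge2s-1$ and every set of $s$ topics is the support of some word, then $\beta$ is $(2s-1)$-separable.

(iii) Full rank of $R'$ implies Condition 2, which implies the simplicial condition.

(iv) For every $K\ge2d+1$, some prior satisfies Condition 2 and has $\operatorname{rank}R'=2d+1$.

*Proof.* Parts (i) and (iii) are immediate.

For (ii), let $|T|=2s-1$, and let $z\in\mathbb R^T$ be orthogonal to all rows supported in $T$. Some $s$ entries of $z$ are all nonnegative or all nonpositive. The word with that support forces them to vanish. Replacing one of these $s$ indices by any other index $k\in T$ then gives $z_k=0$.

For (iv), we use the trigonometric moment curve [13]. Let $\omega_k=2\pi k/K$, let $\omega$ be uniform on the circle, and put
$$\theta_k=\frac1K\Big(1+\frac1d\sum_{j=1}^d\cos j(\omega-\omega_k)\Big).$$
Then $R'c=0$ exactly when $\sum_kc_kq(\omega_k)=0$ for all trigonometric polynomials $q$ of degree at most $d$. This gives the rank. Suppose the negative entries of such a $c$ form a set $S$ with $|S|\le d$. Taking $q(\omega)=\prod_{k\in S}(1-\cos(\omega-\omega_k))$ shows that $c$ has no positive entry. Taking $q=1$ then gives $c=0$. ∎

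## 3 Uniqueness of the Topic Polytope

Let $B$ be the matrix with rows $b_w$. The joint distribution of two words of a document is $Q=\beta R\beta^\top$, and
$$\operatorname{diag}(p)^{-1}Q\operatorname{diag}(p)^{-1}=BR'B^\top .$$
Let $x_w$ be row $w$ of this matrix and let $g_k$ be row $k$ of $R'B^\top$. Then $x_w=\sum_kb_{wk}g_k$. The points $x_w$ can be estimated from the corpus, and the task is to find the points $g_k$.

We begin with the noiseless statement, whose proof shows the main idea.

**Lemma 4.** Let $G$ and $G'$ be $d$-neighborly sets, each with at least $2d$ points. Let $X\subseteq\operatorname{conv}G\cap\operatorname{conv}G'$. Suppose that $X\cap\operatorname{conv}S$ affinely spans $\operatorname{aff}S$ for every $d$-subset $S$ of $G$ or of $G'$. Then $G=G'$.

*Proof.* Let $H=\operatorname{conv}(G\cup G')$. By (1), $\dim H\ge2d-1$.

Consider a face $F$ of $H$ with $\dim F\ge2d-2$. It has at least $2d-1$ vertices, so it contains $d$ points of one set, say $G$. Each point of $G\cap F$ lies in a $d$-subset of $G\cap F$. The affine hull of that subset is spanned by points of
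$$X\cap F\subseteq F\cap\operatorname{conv}G'=\operatorname{conv}(G'\cap F).$$
Thus $\operatorname{aff}(G\cap F)\subseteq\operatorname{aff}(G'\cap F)$. In particular $|G'\cap F|\ge d$, so the reverse inclusion holds too. Hence $G\cap F$ and $G'\cap F$ each span $F$.

Now let $\dim F=2d-1$. Any $2d+1$ points of $G$ are affinely independent, so $G\cap F$ is the vertex set of a simplex $\Delta$ of the same dimension as $F$. By the previous paragraph, every facet of $F$ contains a facet of $\Delta$. Since $F$ has at least $2d$ facets, $F$ and $\Delta$ have the same facet hyperplanes, and so $F=\Delta$. The same argument applies to $G'$.

Every vertex of $H$ lies in such a face, so $\operatorname{conv}G=H=\operatorname{conv}G'$. All points of a neighborly set are vertices of its hull, which gives $G=G'$. ∎

With noise, the faces of $H$ can be arbitrarily close to degenerate, so a stable version needs more work.

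**Definition 2.** Let $X$ be a list of $W$ points in $\mathbb R^W$, and let $\Lambda\ge10W$. A set $G$ is a *$(\Lambda,\varepsilon)$-fit* of $X$ if the following hold.

- **(F1)** $G$ is $(d,1/\Lambda)$-neighborly, $2d\le|G|\le W$, and its points have norm at most $\Lambda$.
- **(F2)** Every point of $X$ is within $\varepsilon$ of $\operatorname{conv}G$.
- **(F3)** Every $d$-subset $S\subseteq G$ has $d$ *witnesses* in $X$. Each witness is within $\varepsilon$ of $\operatorname{conv}S$. Each point of $S$ is within $\varepsilon$ of an affine combination of the witnesses whose coefficients have $\ell_1$ norm at most $\Lambda$.

**Conventions.** The letter $C$ denotes constants that depend only on $d$. A quantity is *bounded* if its magnitude is at most $\Lambda^C$, and *sizable* if it is at least $\Lambda^{-C}$. We write $u\approx v$ for $\|u-v\|\le\Lambda^C\varepsilon$, and $u\gtrsim v$ for $u\ge v-\Lambda^C\varepsilon$. We assume $\varepsilon\le\Lambda^{-C_0}$, where $C_0=C_0(d)$ is chosen after all the other constants.

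A set of $m\le2d+1$ bounded points is *thick* if its convex hull has sizable $(m-1)$-dimensional volume. Equivalently, each point is at sizable distance from the affine hull of the others. The barycentric coordinates of a thick set have bounded gradients. Every flat of dimension $m-2$ is at sizable distance from at least one of its points.

**Theorem 5** (*Stability*). Let $G$ and $G'$ be $(\Lambda,\varepsilon)$-fits of the same list $X$, with $\varepsilon\le\Lambda^{-C_0}$. Then $|G|=|G'|$, and the two sets can be matched so that corresponding points are within $\Lambda^C\varepsilon$.

*Proof.* Call the points of $G$ red and those of $G'$ blue, and put $n=2d$. Points of one color are at least $1/\Lambda$ apart. By symmetry, it is therefore enough to fix a red point $g$ and find a blue point $g'\approx g$.

**Step 1: Projection to $\mathbb R^n$.** Choose a unit vector $u$ with $\langle u,g-y\rangle\ge1/\Lambda$ for all other red points $y$. Let $\Gamma$ be a standard Gaussian $n\times W$ matrix, and put
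$$\Pi=e_1u^\top+\tau\Gamma,\qquad \tau=\big(8\Lambda^2\sqrt{n\Lambda}\big)^{-1}.$$
By Markov's inequality, $\|\tau\Gamma\|\le1/(4\Lambda^2)$ with probability at least $3/4$.

We bound $\Pi$ from below by a standard smoothed-analysis argument (cf. [15]). Suppose $U$ has at most $n$ orthonormal columns. The columns of $\Pi U$ are then independent Gaussians with covariance $\tau^2I_n$. Each is within $\tau t$ of the span of the others with probability at most $t$. If none is, then $\sigma_{\min}(\Pi U)\ge\tau t/\sqrt n$.

Apply this to the space of differences of each $(n+1)$-tuple from $G\cup G'$, with $t=1/(2n(2\Lambda)^{n+1})$. By a union bound, we can fix a $\Pi$ with $\|\tau\Gamma\|\le1/(4\Lambda^2)$ that contracts each of these spaces by at most a bounded factor.

Replace all points by their images under $\Pi$. Properties (F2) and (F3) hold with $2\varepsilon$ in place of $\varepsilon$. By (1), any $n+1$ or fewer points of one color are thick. The first coordinate of $g$ exceeds that of every other red point by at least $1/(2\Lambda)$. Distances between red and blue points have shrunk by at most a bounded factor, so it suffices to find $g'$ in the projection.

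If one color has exactly $n$ points, let $L$ be its affine hull, a hyperplane. By (F2) and (F3), every point of the other color is at distance $\approx0$ from $L$. By thickness, that color also has exactly $n$ points. In this case put $G_0=G$ and $G_0'=G'$, and go to Step 4. Otherwise, both colors have at least $n+1$ points.

**Step 2: A thick boundary simplex.** Let $H=\operatorname{conv}(G\cup G')$. Call a point *high* if its first coordinate is at least that of $g$ minus $1/(4\Lambda)$. The high part of $H$ has sizable volume, because it contains a red $n$-simplex with vertex $g$, shrunk toward $g$ by a bounded factor.

Triangulate the boundary of $H$ without new vertices. Cone each boundary simplex to a fixed red point other than $g$; this apex is not high. There are at most $(2\Lambda)^n$ cones, and they cover $H$. A cone that contains a high point has a high vertex in its base. So some cone has sizable volume and a base with a high vertex. The vertex set $V$ of this base is a thick set of $n$ points.

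Let $L=\operatorname{aff}V$. Let $\phi$ be the signed distance to $L$, chosen to be nonnegative on $H$.

**Step 3: Both colors fill $L$.** We claim the following, and the same with the colors exchanged.

> If $T\subseteq G\cup G'$ is a thick set of $n$ points, $\phi\approx0$ on $T$, and $T$ has at least $d$ red points, then $\phi\approx0$ at $n$ blue points.

Let $Z$ consist of the $n-1$ blue points with the smallest values of $\phi$. Let $b$ be the $n$-th smallest blue value. We must show that $b\approx0$. This is clear if $b=0$ or if a blue point of $T$ lies outside $Z$, so assume neither holds.

Each red point of $T$ belongs to a red $d$-subset of $T$. A witness of that subset has $\phi\approx0$. By (F2), it is within $2\varepsilon$ of a convex combination of blue points. Since $\phi\ge0$ on $H$, this combination has weight at most $\Lambda^C\varepsilon/b$ outside $Z$.

As $b$ is bounded, the witnesses are within $\Lambda^C\varepsilon/b$ of $\operatorname{aff}Z$. By (F3), the same is true of the red points of $T$, and hence of all of $T$. But $T$ is thick and $\dim\operatorname{aff}Z=n-2$. Thus $\varepsilon/b$ is sizable, which proves the claim.

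The set $V$ has at least $d$ points of one color. Apply the claim to $V$, and then to the $n$ points that it produces. We obtain $n$ red points $G_0$ and $n$ blue points $G_0'$ on which $\phi\approx0$. Since any $n+1$ points of one color are thick, $\phi$ is sizable at all other red and blue points.

It follows that $V\subseteq G_0\cup G_0'$. It also follows from (F2) that each point of $X$ with $\phi\approx0$ is at distance $\approx0$ from both $\operatorname{conv}G_0$ and $\operatorname{conv}G_0'$.

**Step 4: The two simplices agree.** From now on, we consider only the witnesses of $d$-subsets of $G_0$ or $G_0'$. Project these witnesses, $G_0$ and $G_0'$ orthogonally onto $L$. Each point moves by $\approx0$.

Let $t_k$ and $t_j'$ be the barycentric coordinates on $L$ for the vertices $g_k\in G_0$ and $g_j'\in G_0'$. All of these functions are $\gtrsim0$ at every witness. We claim the following, again for either order of the colors.

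> (∗) Let $h=\sum_ky_kt_k$ with bounded coefficients $y_k\gtrsim0$. If $h$ vanishes on a $d$-subset $S\subseteq G_0'$, then each term $y_kt_k$ is $\gtrsim0$ on all of $G_0'$.

At the witnesses of $S$, each term is $\gtrsim0$ and the sum is $\approx0$. So each term $f=y_kt_k$ is $\approx0$ there, and by (F3) it is $\approx0$ on $S$.

Given $g_j'\notin S$, replace one member of $S$ by $g_j'$. Since $t_j'(g_j')=1$, (F3) gives a witness $x$ of the new set at which $t_j'(x)$ is sizable. Then $t_j'(x)f(g_j')\approx f(x)\gtrsim0$. This proves (∗).

We now use a dimension count of the kind that proves uniqueness of stacked triangulations [16, 17]. The affine functions on $L$ that are nonnegative at all $2n$ vertices form a pointed cone in an $n$-dimensional space. The constant function $1$ is a sum of at most $n$ extreme elements of this cone. Each summand takes values in $[0,1]$ at the vertices. Each vanishes at no fewer than $n-1=2d-1$ vertices, and hence at $d$ vertices of one color.

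Fix $k$ and choose a summand $h$ with $h(g_k)\ge1/n$. There are two cases.

- If $h$ vanishes at $d$ blue vertices, then (∗) gives $t_k\gtrsim0$ on $G_0'$.
- If $h$ vanishes at $d$ red vertices, write $h=\sum_jy_j't_j'$. Choose a term $h'=y_j't_j'$ with $h'(g_k)\ge1/n^2$. By (∗), $h'\gtrsim0$ on $G_0$, so its coefficients in the red basis are $\gtrsim0$. It also vanishes at $n-1\ge d$ blue vertices. Applying (∗) to $h'$ gives $t_k\gtrsim0$ on $G_0'$.

This holds for every $k$, and likewise with the colors exchanged. Therefore $\operatorname{conv}G_0$ and $\operatorname{conv}G_0'$ are at Hausdorff distance $\approx0$.

Before the projection onto $L$, one of these simplices had a high vertex. Every red point other than $g$ misses being high by at least $1/(4\Lambda)$. Hence $g\in G_0$, say $g=g_k$. Some blue vertex $g'$ then has $t_k(g')\gtrsim1$. Its other red coordinates are $\gtrsim0$, and all of them sum to one. Thus $g'\approx g$. ∎

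## 4 Seeded Intersection Algorithm

By Theorem 5, it is enough to find any fit. Following Ge and Zou [6], we obtain candidate vertices by intersecting flats spanned by words. Because the other words are arbitrary, most candidates may be false, and trying every $K$-subset of them would take exponential time.

Instead we guess $2d-2$ true vertices, in two groups of $d-1$. Modulo the affine hull of either group, the model is separable and simplicial. A candidate outside the span of the guessed vertices is true exactly when it is extreme in both quotients.

Let $\hat Q$ be the empirical joint distribution of a random ordered pair of distinct word positions in each document, and let $\hat p$ be its vector of row sums. Let $\hat x_w$ be row $w$ of $\operatorname{diag}(\hat p)^{-1}\hat Q\operatorname{diag}(\hat p)^{-1}$. Given $\Lambda$ and a failure probability $\delta$, put
$$\varepsilon=\Lambda^4\sqrt{\frac{\log(4W^2/\delta)}{2M}},\qquad \eta=\Lambda^{c_1}\varepsilon,\qquad\eta'=\Lambda^{c_2}\varepsilon .$$
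The constants $c_1<c_2$ depend only on $d$ and are fixed in the proof.

**Algorithm 1** (*Seeded intersection*).

1. For each pair of $d$-tuples of points $\hat x_w$, find a point in the affine hull of the first that is nearest to the affine hull of the second. Add it to a list $\mathcal L$ if its norm is at most $2\Lambda$.
2. For each pair $A_1,A_2$ of $(d-1)$-tuples from $\mathcal L$, do the following.
   - Keep each $c\in\mathcal L$ that is at distance at least $1/(2\Lambda)$ from $\operatorname{aff}(A_1\cup A_2)$ and passes two tests for $i=1,2$. Here $F_i=\operatorname{aff}(A_i\cup\{c\})$.
     - **(T1)** Some $\hat x_w$ is within $\eta$ of $F_i$ and at distance at least $1/(2\Lambda^2)$ from $\operatorname{aff}A_i$.
     - **(T2)** Some affine function $\psi$ with $\|\nabla\psi\|\le2\Lambda^2$ satisfies $|\psi|\le\eta$ on $A_i\cup\{c\}$ and $\psi(\hat x_w)\ge\operatorname{dist}(\hat x_w,F_i)-\eta$ for all $w$.
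   - Let $\hat G$ consist of $A_1$, $A_2$ and a maximal $1/(2\Lambda)$-separated subset of the kept points.
   - If $\hat G$ is a $(2\Lambda,\eta')$-fit of the points $\hat x_w$, go to step 3.
3. Return $|\hat G|$. For each word $w$, return a probability vector $\hat b_w$ that minimizes $\|\hat x_w-\sum_k\hat b_{wk}\hat g_k\|$. If no fit was found, report failure.

The guarantee depends on three model constants.

- $p_{\min}$ is the smallest word probability.
- $\gamma\le1$ is such that the rows of $R'$ are $(d,\gamma)$-neighborly.
- $\sigma\le1$ is such that each $d$-set $S$ of topics has a set $D$ of $d$ words confined to $S$ for which every row of $(B_{D,S})^{-1}$ has $\ell_1$ norm at most $1/\sigma$.

Conditions 1 and 2 say exactly that $\sigma$ and $\gamma$ can be taken positive. For a probability vector $b$, let $\operatorname{tail}(b)$ be its mass outside its $d$ largest entries.

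**Theorem 6.** There is a constant $C=C(d)$ with the following property. Assume Conditions 1 and 2, and let
$$\Lambda\ge\frac{10W}{p_{\min}\,\sigma\,\gamma},\qquad M\ge\Lambda^C\log(W/\delta).$$
With probability at least $1-\delta$, Algorithm 1 returns $K$, and after one relabeling of the topics every word satisfies
$$\|\hat b_w-b_w\|_1\le\Lambda^C\left(\sqrt{\frac{\log(W/\delta)}M}+\min\{\operatorname{tail}(b_w),\operatorname{tail}(\hat b_w)\}\right).\tag{2}$$
The algorithm makes one pass over the corpus and solves $W^{O(d^2)}$ convex programs of polynomial size.

*Proof.* We identify each topic $k$ with its point $g_k$, and write $G=\{g_1,\dots,g_K\}$.

**The true points form a fit.** Since $Q_{vw}\le p_v$, we have $\|x_w\|\le\sqrt W/p_{\min}$. For $k\in S$, row $k$ of $(B_{D,S})^{-1}$ writes $g_k$ as an affine combination of the points $x_w$ with $w\in D$. Hence $\|g_k\|\le\Lambda$, and some $w\in D$ has $b_{wk}\ge\sigma\ge1/\Lambda$.

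For every $y\in\mathbb R^K$ we have $\|By\|_\infty\ge\sigma\|y\|_\infty$. So $K\le W$, and $G$ is $(d,\gamma\sigma/\sqrt K)$-neighborly. Thus $G$ is a $(\Lambda,0)$-fit of the points $x_w$, with the sets $D$ as witnesses.

By Hoeffding's inequality, with probability at least $1-\delta$ all entries of $\hat Q$ and $\hat p$ are within $t=\varepsilon/\Lambda^4\le p_{\min}/2$ of their means. On this event,
$$\|\hat x_w-x_w\|\le12\sqrt W\,t/p_{\min}^4\le\varepsilon .$$
So $G$ is a $(\Lambda,\Lambda\varepsilon)$-fit of the points $\hat x_w$. The bound on $M$ makes $\varepsilon$ small enough for the conventions of Section 3.

**Every true vertex is a candidate.** Choose $d$-sets $S,S'$ with $S\cap S'=\{k\}$. The affine hulls of their estimated witnesses both pass within $\Lambda\varepsilon$ of $g_k$. So the nearest points $y,y'$ of these two flats satisfy $y\approx y'$.

Replace each $\hat x_w$ by $x_w$ in the affine combinations that define $y$ and $y'$. This gives affine combinations of $S$ and $S'$, with coefficient vectors $z$ and $z'$. It moves the two points by at most $\Lambda\varepsilon\|z\|_1$ and $\Lambda\varepsilon\|z'\|_1$.

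Since $S\cap S'=\{k\}$, both $\|z-e_k\|_1$ and $\|z'-e_k\|_1$ are at most $2\|z-z'\|_1$. By (1),
$$\|y-y'\|\ge\frac{\|z-z'\|_1}{2\Lambda}-\Lambda\varepsilon\,\big(2+4\|z-z'\|_1\big).$$
Hence $z\approx z'$, and so $y\approx g_k$.

Now consider an iteration of step 2 in which $A_1,A_2$ consist of such approximations to disjoint $(d-1)$-sets $S_1,S_2\subseteq G$.

**True candidates are kept.** Let $k\notin S_1\cup S_2$, and let $c\approx g_k$ be the candidate just found. The distance requirement follows from (1). A witness of $S_i\cup\{k\}$ with $b_{wk}\ge1/\Lambda$ is at distance at least $1/\Lambda^2$ from $\operatorname{aff}S_i$.

Also by (1), there is an affine $\psi$ with $\|\nabla\psi\|\le2\Lambda^2$ that vanishes on $S_i\cup\{k\}$ and is at least $2\Lambda$ on the rest of $G$. It dominates the distance to $\operatorname{aff}(S_i\cup\{k\})$ at each point of $G$. By convexity, it does so on all of $\operatorname{conv}G$.

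The set $S_i\cup\{k\}$ is thick, so passing to the estimated points changes these distances by $\approx0$. Thus (T1) and (T2) hold when $c_1$ is large enough. Fix such a $c_1$; from now on $\eta\approx0$.

**Every kept candidate is close to a true vertex.** Suppose $c$ is kept. Fix $i$, and take $\psi$ from (T2). The set $A_i\cup\{c\}$ is thick, so $\psi\approx0$ at bounded points of $F_i$.

For $k\notin S_i$, choose a witness $x_w$ of $S_i\cup\{k\}$ with $b_{wk}\ge1/\Lambda$. It satisfies
$$\psi(x_w)\approx b_{wk}\psi(g_k),\qquad\operatorname{dist}(x_w,F_i)\approx b_{wk}\operatorname{dist}(g_k,F_i).$$
So (T2) gives $\psi(g_k)\gtrsim\operatorname{dist}(g_k,F_i)$.

The word $v$ supplied by (T1) has $\psi(x_v)\approx0$. Therefore
$$\sum_{k\notin S_i}b_{vk}\operatorname{dist}(g_k,F_i)\approx0 .$$
Since $x_v$ is at sizable distance from $\operatorname{aff}S_i$ and $K\le\Lambda$, some $k_i\notin S_i$ has sizable weight $b_{vk_i}$. Thus $g_{k_i}$ is $\approx$ a bounded affine combination of $A_i\cup\{c\}$.

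The coefficient of $c$ in that combination has sizable magnitude, because $g_{k_i}$ is at distance at least $1/\Lambda$ from $\operatorname{aff}S_i$. Solving for $c$ shows that $c$ is $\approx$ a bounded affine combination of $S_i\cup\{k_i\}$. The distance requirement on $c$ then forces $k_i\notin S_1\cup S_2$.

We now have two representations of $c$, one for each $i$. Together they involve at most $2d$ points of $G$, so by (1) their coefficient vectors are $\approx$ equal. The second has no weight on $S_1$, so the coefficients of the first on $S_1$ are $\approx0$. Hence $c\approx g_{k_1}$.

**The output is correct.** In this iteration, $\hat G$ contains exactly one approximation to each point of $G$ and nothing else. It is therefore a $(2\Lambda,\eta')$-fit when $c_2$ is large enough, so the algorithm finds a fit. The fit it accepts may come from another iteration. But $G$ is also a $(2\Lambda,\eta')$-fit, so Theorem 5 gives $|\hat G|=K$ and, after relabeling, $\hat g_k\approx g_k$. Consequently
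$$\sum_k(\hat b_{wk}-b_{wk})g_k\approx0\quad\text{for every }w.\tag{3}$$

Let $b^\circ$ be obtained from $b_w$ by moving its tail onto its largest entry. Then $\hat b_w-b^\circ$ has at most $d$ negative entries. By (1) and (3),
$$\|\hat b_w-b^\circ\|_1\le\Lambda^C\big(\varepsilon+\operatorname{tail}(b_w)\big).$$
Also $\|b_w-b^\circ\|_1=2\operatorname{tail}(b_w)$. The same argument applies with $b_w$ and $\hat b_w$ exchanged, and (2) follows.

**Running time.** There are at most $W^{2d}$ candidates and $W^{4d(d-1)}$ seeds. Each iteration, including the test of Definition 2, solves $W^{O(d)}$ convex programs. The tolerances leave slack, so inverse-polynomial accuracy suffices. ∎

*Proof of Theorem 2.* Run Algorithm 1 with $\delta=1/M$ and $\Lambda=\max\{10W,\log M\}$. For any fixed model, Theorem 6 applies once $M$ is large. Assign word $w$ to the topics $k$ with $\hat b_{wk}>M^{-1/4}$, and declare it $d$-novel if there are at most $d$ of them.

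If $w$ is $d$-novel, (2) gives $\|\hat b_w-b_w\|_1=o(M^{-1/4})$, so its support is eventually recovered exactly. Otherwise $\operatorname{tail}(b_w)$ is a positive constant, and (2) gives
$$\operatorname{tail}(b_w)\le o(1)+(1+\Lambda^C)\operatorname{tail}(\hat b_w).$$
Then $\operatorname{tail}(\hat b_w)>KM^{-1/4}$ for large $M$, so $w$ is assigned to more than $d$ topics. ∎

**Corollary 7** (*Estimating the whole topic matrix*). Let $\beta$ be $d$-separable. Suppose that, for some $m$ with $d\le m<K$, every word is $m$-novel and the rows of $R'$ are $m$-neighborly. Then $\beta$ can be estimated consistently in polynomial time for fixed $d$. The same holds with no restriction on the words if $R'$ has full rank.

*Proof.* In the first case, (3) and inequality (1) with $m$ in place of $d$ give $\hat b_w\to b_w$ for every $w$. In the second case, this follows from (3) and the linear independence of the $g_k$. Finally, $\beta_{wk}=p_wb_{wk}/\sum_vp_vb_{vk}$. ∎

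For example, take $d=2$ and the prior of Proposition 3(iv). Let the vocabulary consist of two non-proportional words for each pair of topics, both supported on exactly that pair. No word is novel and $Q$ has rank five, yet $\beta$ is recovered for every $K\ge5$.

## 5 Discussion

The simplicial condition is the first level of a hierarchy. When novel words are replaced by words shared among $d$ topics, the exact requirement on the prior becomes $d$-neighborliness. At every fixed level, with $K\ge2d$, second-order moments and polynomial time suffice whenever detection is possible. The proof of Theorem 6 uses the corpus only through the bound on $\|\hat x_w-x_w\|$, so it also applies to adversarially perturbed points. This covers, for instance, hyperspectral unmixing with no pure pixels and more materials than bands.

The result has three limitations. First, Algorithm 1 is not practical, and we have not optimized its exponents. Second, a model with no novel words needs on the order of $K^2$ words to be $d$-separable for fixed $d$; the exact condition for sparser families of topic sets and low-rank priors remains open. Third, with only one word for each pair of topics, we obtain necessity of 2-neighborliness and, for $K\ge6$, sufficiency of 3-neighborliness. We have not closed this gap.
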